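# Generic rank and attainable convergence rates for general matrix equations

Claude

*Autonomous unpublished manuscript*

Abstract— **Gradient-based iterations for $\sum_{i=1}^pA_iXB_i+\sum_{i=1}^qC_iX^{\mathrm T}D_i=F$ are analyzed under two hypotheses: a unique solution and a small condition number. We determine the matrix sizes for which these can hold when the real coefficient matrices are unconstrained. First, we find the generic rank in closed form for all sizes and all $p,q$. The case $q=0$ proves a conjecture of Gesmundo, Lysikov and Steffan. Second, sizes that admit a uniquely solvable equation also admit one with condition number at most $1+\varepsilon$, using a number of extra terms that depends only on $\varepsilon>0$. Third, this fails for $\varepsilon=0$: if an operator from $m\times n$ to $r\times s$ matrices and its inverse both have at most $T$ terms, then $m/r$ or $m/s$ lies in a finite set depending only on $T$.**

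## I. Introduction

The Lyapunov, Sylvester and Sylvester-transpose equations of control theory all have the form

$$\mathcal L(X):=\sum_{i=1}^pA_iXB_i+\sum_{i=1}^qC_iX^{\mathrm T}D_i=F,\tag{1}$$

where $X\in\mathbb R^{m\times n}$ is unknown and $A_i\in\mathbb R^{r\times m}$, $B_i\in\mathbb R^{n\times s}$, $C_i\in\mathbb R^{r\times n}$, $D_i\in\mathbb R^{m\times s}$, $F\in\mathbb R^{r\times s}$ are given. We call $(m,n,r,s)$ the *format* and $(p,q)$ the *type*. Terms of the first sum are *plain*, and terms of the second are *transposed*.

Xie, Yang, Ding and Ding [1], extending [2], solved (1) without forming its Kronecker matrix. Up to a scaling of the convergence factor $\mu$, their algorithm is

$$X(k)=X(k-1)+\mu\,\mathcal L^*\big[F-\mathcal L(X(k-1))\big].\tag{2}$$

They proved convergence for suitable $\mu$ when the solution is unique, and showed that it is fast when the condition number is small. This leaves open for which formats and types the hypotheses can be met at all. Counting equations does not decide the question. In the format $(15,5,25,3)$ there are 75 unknowns and 75 scalar equations. With three plain terms $\mathcal L$ is almost always invertible, but with two plain terms and one transposed term it never is.

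Solvability is well understood for two terms; see the survey [3]. For example, De Terán et al. [4] characterized unique solvability of $AXB+CX^{\mathrm T}D=F$ with rectangular coefficients. For $q=0$, the kernel of $\mathcal L$ can be studied through homomorphisms between two independent representations of a Kronecker quiver, whose generic theory is due to Kac [5] and Schofield [6]; see also Reineke [7]. Gesmundo, Lysikov and Steffan [8] studied the largest rank for $q=0$ as the quantum max-flow of the bridge graph. They computed it in many formats, including rank-deficient ones, and conjectured its value in the others. Also, Müller-Hermes and Nechita [9] found the possible numbers of plain terms of a unitary operator when $(m,n)=(r,s)$. We know of no classification covering general formats with both kinds of terms.

This paper treats convergence, fast convergence and finite termination in turn.

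- Theorem 2 gives the generic rank for every format and type. The rank is full except in explicit cones of formats described by a Fibonacci-type recurrence.
- Theorem 3 shows that every format admitting an injective operator also admits an almost isometric one, with a number of extra terms that depends only on the accuracy. This is an existence result about formats, and does not precondition a given equation.
- Theorem 4 shows that an operator and its inverse can both have few terms only under an arithmetic restriction on the format. It is an analogue, for arbitrary coefficients, of Dehn's theorem on dissecting rectangles [10].

Section II states the rank formula for plain terms, and Section III proves it in general. Sections IV and V deal with small condition numbers and finite termination. Section VI contains examples and Section VII concludes.

## II. The equation $\sum A_iXB_i=F$

We begin with notation. Matrices $X$ and $F$ carry the Frobenius norm, while coefficients and operators carry the induced norms. The *nullity* and *corank* of $\mathcal L$ are $mn-\operatorname{rank}\mathcal L$ and $rs-\operatorname{rank}\mathcal L$.

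The *generic rank* is the largest rank in a given format and type. It is attained outside the zero set of a nonzero integer polynomial in the coefficients. Thus it holds for almost all real coefficients and is the same over $\mathbb R$ and $\mathbb C$. In Sections II and III we work over $\mathbb C$, with transposes taken without conjugation.

For an integer $p\ge0$, define

$$f_0=0,\qquad f_1=1,\qquad f_{i+1}=pf_i-f_{i-1}.$$

A *$p$-triple* $(d,c,e)$ consists of three consecutive nonnegative terms of this sequence, read in either direction. It satisfies

$$d+e=pc,\qquad c^2-de=1.\tag{3}$$

With $c/0=\infty$, the intervals $[e/c,c/d)$ of the different $p$-triples are disjoint, and

$$\bigcup\,[e/c,\;c/d)=\{\xi\ge0:\ \xi^2-p\xi+1>0\}.\tag{4}$$

Indeed, the only $0$-triple is $(0,1,0)$, and the $1$-triples are $(0,1,1)$ and $(1,1,0)$. For $p\ge2$, the ratios $f_{i+1}/f_i$ decrease to $\lambda_p:=(p+\sqrt{p^2-4})/2$.

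The next lemma goes back to Kac [5]. We include its short proof.

**Lemma 1:** Let $(d,c,e)$ be a $p$-triple and $y,u\ge0$ integers. Let $G_1,\dots,G_p:U\to W$ be linear maps with

$$(\dim U,\dim W)=y(c,e)+u(d,c).$$

Then there are subspaces $U'\subset U$ and $W'\subset W$ of dimensions $yc$ and $ye$ with $G_iU'\subset W'$ for all $i$.

*Proof* The tuples having such subspaces form a closed set, since Grassmannians are projective. So it suffices to show that a generic tuple is a direct sum of tuples of sizes $y(c,e)$ and $u(d,c)$. Dualizing reverses the triple and exchanges $y$ with $u$. We may therefore assume that $d=0$, or that $p\ge2$ and the triple is increasing.

If $d=0$, then $(c,e)=(1,p)$. The map $U^p\to W$ is generically injective, and we split $W$ into its image and a complement.

Otherwise $U^p\to W$ is generically onto. The coordinate maps from its kernel $K$ to $U$ form a generic tuple of size $y(d,c)+u(pd-c,d)$. By induction, applied to the preceding triple $(pd-c,d,c)$, we have $K=K_1\oplus K_2$ and $U=U_1\oplus U_2$ with $K_j\subset U_j^p$. Then $W\cong U_1^p/K_1\oplus U_2^p/K_2$ is the required splitting. □

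**Theorem 1:** Let $q=0$. If $s/n$ and $m/r$ lie in the same open interval $(e/c,c/d)$ of a $p$-triple, then the generic rank is

$$mn-(cn-ds)(cm-er).$$

Otherwise it is $\min(mn,rs)$.

In particular, for $p\ge2$ the generic rank is $\min(mn,rs)$ whenever one of the two ratios lies in $[1/\lambda_p,\lambda_p]$. This proves Conjecture 1.4 of [8], which is the case where both do. We derive Theorem 1 from Theorem 2 at the end of the next section.

## III. The general matrix equation

We may replace $X$ by $X^{\mathrm T}$, transpose (1), or do both. Hence the four *arrangements*

$$(m,n,r,s;p,q),\quad(n,m,r,s;q,p),\quad(m,n,s,r;q,p),\quad(n,m,s,r;p,q)$$

have the same generic rank. Choose one, relabel it $(m,n,r,s;p,q)$, and for a $p$-triple define

$$\begin{aligned}y&:=cn-ds,& z&:=cm-er-qc^2u,\\ u&:=cs-en,& v&:=cr-dm-qc^2y.\end{aligned}\tag{5}$$

From (3) we get

$$mn-rs=yz-uv,\qquad(n,s)=y(c,e)+u(d,c).\tag{6}$$

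An *obstruction* is an arrangement together with a triple for which $y,z,u,v$ are all positive. Its *value* is $yz$. Since $y,u>0$ means $e/c<s/n<c/d$, there are at most four obstructions.

Write $M,N,R,S$ for $\mathbb C^m,\mathbb C^n,\mathbb C^r,\mathbb C^s$. A quadruple of subspaces $(M',N',R',S')$, with dimensions $(m',n',r',s')$, is *invariant* if

$$A_iM'\subset R',\quad C_iN'\subset R',\quad B_i^{\mathrm T}N'\subset S',\quad D_i^{\mathrm T}M'\subset S'\quad\text{for all }i.$$

In that case $\mathcal L$ maps $M'\otimes N'$ into $R'\otimes S'$, so its nullity is at least $m'n'-r's'$.

**Lemma 2:** For all coefficients, the nullity is at least the value of each obstruction.

*Proof* By (6) and Lemma 1, there are $N',S'$ of dimensions $cy,ey$ with $B_i^{\mathrm T}N'\subset S'$. Put $x=z+qcey$ and $w=v+qcdu$. Both are positive, and (3) gives

$$(m-qcu,\ r-qcy)=x(c,d)+w(e,c).$$

Choose $R_0\supset\sum C_iN'$ of dimension $qcy$. Since $S'$ has codimension $cu$, we can also choose $M_0$ of dimension $m-qcu$ with $D_i^{\mathrm T}M_0\subset S'$.

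Apply Lemma 1, with the reversed triple, to the maps $M_0\to R/R_0$ induced by the $A_i$. This gives $M'\subset M_0$ and $R'\supset R_0$ of dimensions $cx$ and $dx+qcy$. The resulting quadruple is invariant, and

$$m'n'-r's'=c^2xy-(dx+qcy)ey=yz.\qquad\square$$

For the converse we examine a generic element of the kernel. The following argument adapts Schofield's dimension counts [6] to the operator (1).

**Lemma 3:** Suppose that the generic nullity $\nu$ and the generic corank $\rho$ are both positive. Then there are integers $k\ge1$ and $a,b\ge0$, with $a+b=(p+q)k$, such that

$$\bar m=m-k,\quad\bar n=n-k,\quad\bar r=r-b,\quad\bar s=s-a$$

are nonnegative and

$$0<\rho\le\bar r\bar s-\bar m\bar n.\tag{7}$$

Moreover, there is a coefficient tuple of format $(k,k,b,a)$ and type $(p,q)$ whose invariant quadruples all satisfy

$$m'\bar m+n'\bar n\ge(pm'+qn'-r')\bar r+(qm'+pn'-s')\bar s.\tag{8}$$

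*Proof* Let $t=p+q$ and let $\mathcal P$ be the space of coefficient tuples. Over the tuples of generic rank, the kernels form a vector bundle, which is irreducible of dimension $\dim\mathcal P+\nu$. For a full-rank factorization $X=UV^{\mathrm T}$, set

$$\begin{aligned}G&=[A_1U,\dots,A_pU,\ C_1V,\dots,C_qV],\\H&=[B_1^{\mathrm T}V,\dots,B_p^{\mathrm T}V,\ D_1^{\mathrm T}U,\dots,D_q^{\mathrm T}U].\end{aligned}$$

Then $\mathcal L(X)=GH^{\mathrm T}$. On a dense open subset of the bundle, the ranks $k,b,a$ of $X,G,H$ are constant. There $k\ge1$ and $g:=tk-a-b\ge0$.

For fixed $X$, the linear map from $\mathcal P$ to the pairs $(G,H)$ is onto. The pairs of ranks $b,a$ with $GH^{\mathrm T}=0$ have codimension

$$(r-b)(tk-b)+sb+(s-a)g=rs-\bar r\bar s+g(\bar r+\bar s).$$

The matrices $X$ of rank $k$ form a variety of dimension $mn-\bar m\bar n$. Comparing dimensions, with $\rho=\nu-mn+rs$, gives

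$$0<\rho\le\bar r\bar s-\bar m\bar n-g(\bar r+\bar s).$$

Thus $g<\bar r$. Replacing $b$ by $b+g$ yields $a+b=tk$ and (7).

The column spaces of $U,V,G,H$ form an invariant quadruple, and we may enlarge the third by $g$ dimensions. So a dense set of tuples, and by closedness every tuple, has an invariant quadruple of dimensions $(k,k,b,a)$.

Every tuple therefore arises, by changes of basis in the four spaces, from one whose maps $E:V_1\to V_2$ all have the block form $\left[\begin{smallmatrix}E'&*\\0&\bar E\end{smallmatrix}\right]$. By Sard's theorem this parametrization has a surjective differential somewhere. By equivariance we may take the changes of basis at that point to be identities. The lower left blocks of the differential give a surjective map

$$(Z_M,Z_N,Z_R,Z_S)\longmapsto\big(Z_{V_2}E'-\bar EZ_{V_1}\big)_E,$$

where $Z_V$ maps the first block of $V$ into the second. The map stays surjective when the $Z_V$ and the outputs are restricted to an invariant quadruple of the tuple $(E')$. Comparing the dimensions of its domain and target gives (8). □

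**Theorem 2:** For every format and type, the generic nullity of (1) is the largest of $0$, $mn-rs$ and the values of the obstructions. In particular, $\mathcal L$ is injective for some, and then for almost all, real coefficients if and only if $mn\le rs$ and there is no obstruction.

*Proof* Lemma 2 gives the lower bound. If $\nu=0$ or $\rho=0$, nothing remains. Otherwise we use Lemma 3 to find an obstruction with $\nu\le yz$. Note that $\bar r,\bar s>0$ by (7).

All subspaces below belong to the tuple of format $(k,k,b,a)$. Applying (8) to the whole quadruple gives

$$k(\bar m+\bar n)\ge a\bar r+b\bar s.\tag{9}$$

Taking $M'=0$ and $R'=\sum C_iN'$, and then making the symmetric choices, gives

$$\begin{aligned}n'\bar n&\ge(pn'-s')\bar s&&\text{if all }B_i^{\mathrm T}N'\subset S',&&\text{(10a)}\\ m'\bar m&\ge(pm'-r')\bar r&&\text{if all }A_iM'\subset R',&&\text{(10b)}\\ m'\bar m&\ge(qm'-s')\bar s&&\text{if all }D_i^{\mathrm T}M'\subset S'.&&\text{(10c)}\end{aligned}$$

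*Step 1: the arrangement.* We claim that in some arrangement $a\le pk$ and one of the following holds:

$$\text{(i)}\ \ a\bar n<k\bar s;\qquad\qquad\text{(ii)}\ \ pa<k\ \text{ and }\ qa<k.$$

Exchanging $r$ with $s$ also exchanges $b$ with $a$. Start from an arrangement with $a\le b$ and $p\ge q$, so that $a\le pk$.

Suppose $a\ge qk$, so that $b\le pk$. By (9), either $k\bar m\ge a\bar r$ or $k\bar n\ge b\bar s$. Together with $\bar m\bar n<\bar r\bar s$, the first gives (i). The second gives $b\bar m<k\bar r$, which is (i) for the arrangement $(n,m,s,r;p,q)$.

Suppose $a<qk$, so that $b>pk\ge qk$. If $a\bar n<k\bar s$ or $a\bar m<k\bar s$, then (i) holds in the present arrangement or in $(n,m,r,s;q,p)$. Otherwise $a>0$ and $(a\bar m-k\bar s)(a\bar n-k\bar s)\ge0$. Using (9), we obtain

$$a^2\bar m\bar n\ge a^2\bar r\bar s+(ab-k^2)\bar s^2.$$

Hence $ab<k^2$ by (7), and (ii) follows.

*Step 2: the triple.* In case (i), inequality (10a) for the whole spaces gives $k\bar n\ge(pk-a)\bar s$, so $a(pk-a)<k^2$. By (4) there is a $p$-triple with $a/k\in[e/c,c/d)$. In case (ii), the triple $(p,1,0)$ has this property.

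Denote the forms (5) at $(k,k,b,a)$ by $y_0,z_0,u_0,v_0$, and at $(\bar m,\bar n,\bar r,\bar s)$ by $\bar y,\bar z,\bar u,\bar v$. Then $y_0>0$ and $u_0\ge0$. Substituting $(k,a)=y_0(c,e)+u_0(d,c)$ and $b=(p+q)k-a$ gives

$$z_0=y_0(1-qce)+u_0(p-qc^2-qde),\qquad v_0=u_0(qcd-1).\tag{11}$$

If $d=0$, then $u_0=a-pk\le0$. So $u_0>0$ implies $d\ge1$.

Lemma 1 supplies $N',S'$ of dimensions $y_0(c,e)$, and (10a) gives $\bar y\ge0$. We also have $\bar u>0$. In case (ii) this is because $\bar u=\bar s$, and in case (i) because

$$y_0\bar u-u_0\bar y=k\bar s-a\bar n>0.\tag{12}$$

Finally, by (6) and its polarization, (7) and (9) become

$$0<\rho\le\bar u\bar v-\bar y\bar z,\qquad y_0\bar z+z_0\bar y\ge u_0\bar v+v_0\bar u.\tag{13}$$

*Step 3: $\bar z\ge0$ and $v_0\ge0$.* First let $q=0$. Inequality (10b) for the whole spaces gives $k\bar m\ge a\bar r$. Since $a/k\ge e/c$, we get $\bar z\ge0$, and then $\bar v>0$ by (13). If $u_0>0$, then $(c,d,pd-c)$ is a $p$-triple and

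$$(k,b)=u_0(d,pd-c)+y_0(c,d).$$

Lemma 1 and (10b) would give $d\bar m\ge c\bar r$, that is, $\bar v\le0$. Hence $u_0=v_0=0$.

Now let $q\ge1$. Then $v_0\ge0$ by (11). If $e=0$ and $qa<k$, the maps $D_i^{\mathrm T}$ have a common nonzero null vector. Then (10c) gives $\bar z=\bar m-q\bar s\ge0$. This covers case (ii).

In the remaining cases (i) holds, and $z_0\le0$. Indeed, if $e=0$, then $z_0=k-qa\le0$. If $e\ge1$, both summands of $z_0$ in (11) are nonpositive, because $d\ge1$ implies $c^2+de\ge d+e\ge p$. Thus (13) gives $y_0\bar z\ge u_0\bar v$, and

$$0\le u_0(\bar u\bar v-\bar y\bar z)\le(y_0\bar u-u_0\bar y)\bar z.$$

By (12), $\bar z\ge0$.

*Step 4: conclusion.* We now have $0<\rho\le\bar u\bar v$, so $\bar v>0$. The numbers $y=\bar y+y_0$, $u=\bar u+u_0$ and $v=\bar v+v_0$ are therefore positive, and $\rho\le uv$. By (6), $0<\nu\le yz$. Hence $z>0$, and we have the required obstruction. □

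*Proof of Theorem 1* For $q=0$, the forms (5) are all positive exactly when $s/n$ and $m/r$ lie in $(e/c,c/d)$. The fourth arrangement produces the same forms and values with the triple reversed. The second and third have only the triple $(0,1,0)$, and reproduce those of $(p,1,0)$ and $(0,1,p)$. Now apply Theorem 2, noting that an obstruction has value greater than $\max(0,mn-rs)$. □

## IV. Small condition numbers

Copying the entries of $X$ into distinct positions of an $r\times s$ matrix is an isometry, and each block copied costs one term. The number of blocks cannot be bounded in general, as Section V shows. We will instead carry out dissections at many scales with the same few terms.

The tool is the existence of quantum expanders (Hastings [11]; in this form, Pisier [12, Theorem 1.3]). There is an integer $\Delta$ such that, in every dimension, some unitary matrices $U_1,\dots,U_\Delta$ satisfy

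$$\Big\|\frac1\Delta\sum_iU_iYU_i^*\Big\|\le\frac12\|Y\|\qquad\text{whenever }\operatorname{tr}Y=0.\tag{14}$$

Aharonov et al. [13] used such tuples to test for a maximally entangled state. The estimate between different dimensions in Step 3 below is also known in substance [12].

**Lemma 4:** For each $\varepsilon>0$ there is $K(\varepsilon)$ with the following property. If $mn\le rs$ and $r<m\le2r$, then some real operator with at most $K(\varepsilon)$ plain terms is within $\varepsilon$ of an isometry $\mathbb R^{m\times n}\to\mathbb R^{r\times s}$.

*Proof* Here "bounded" means bounded by an absolute constant. By leaving columns unused we may assume $n<s\le2n$. The source and target share an $r\times n$ *core*. The remaining rectangles $P_0$ and $Q_0$ have sizes $(m-r)\times n$ and $r\times(s-n)$, and their areas satisfy $|P_0|\le|Q_0|$.

*Step 1: dissections.* Choose powers of two $g_0\in[r,2r)$ and $h_0\in[n,2n)$. Put $g_\ell=g_0/32^\ell$ and $h_\ell=h_0/32^\ell$, stopping at the first level $L$ with $\min(g_L,h_L)<32$.

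A *tile* of level $\ell$ is a $g_\ell\times h_\ell$ rectangle. A *figure* of level $\ell$ is a disjoint union of at most three tiles and three possibly empty rectangles, each fitting in a tile: one of full height, one of full width and one arbitrary. Thus $P_0,Q_0$ are figures of level $0$. A *move* is an injection of cells obtained by translating a bounded number of rectangular pieces.

Suppose $P_\ell,Q_\ell$ are figures of level $\ell<L$ with $|P_\ell|\le|Q_\ell|$. Cut each along the grid of level $\ell+1$. The pieces are tiles, strips of full height, strips of full width and at most one corner. Join the strips of each kind and cut them again into tiles and one remainder. Each figure has now been rearranged, by a move, into tiles and three remainders.

Match as many tiles of the two figures as possible. Let $P_{\ell+1}$ be the unmatched part of the first. Let $Q_{\ell+1}$ be the unmatched part of the second, keeping at most three of its tiles. If the first has tiles left, the second has none, so by area at most three are left. If tiles of the second were discarded, then $P_{\ell+1}$ has area at most three tiles. In all cases we obtain figures of level $\ell+1$ with $|P_{\ell+1}|\le|Q_{\ell+1}|$, and a move

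$$P_\ell\sqcup Q_{\ell+1}\longrightarrow Q_\ell\sqcup P_{\ell+1}.\tag{15}$$

At level $L$, both figures consist of boundedly many single rows, or both of boundedly many single columns. So (15) also holds for $\ell=L$, with $P_{L+1}=Q_{L+1}=\emptyset$.

*Step 2: an isometry.* For $1\le\ell\le L$, place $P_\ell$ and $Q_\ell$ disjointly in a $4g_\ell\times4h_\ell$ array. Embed matrices of this size isometrically in the core by

$$J_\ell(Z)=2^{-\ell/2}Z\otimes I_{2^\ell},$$

using disjoint rows and disjoint columns for different $\ell$. They fit, since $\sum_{\ell\ge1}4g_\ell2^\ell\le4g_0/15<r$, and likewise for the columns. At level $0$, let $J_0$ leave $P_0$ and $Q_0$ in place.

Identify a figure with the space of matrices supported on it, and put $\mathcal H=\bigoplus_{\ell\ge1}J_\ell(P_\ell\oplus Q_\ell)$. Performed simultaneously, the moves (15) give an isometry $P_0\oplus\mathcal H\to Q_0\oplus\mathcal H$. Extend it by the identity on the orthogonal complement of $\mathcal H$ in the core. This defines an isometry $\mathcal U:\mathbb R^{m\times n}\to\mathbb R^{r\times s}$.

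Let $\mathcal R$ be the one-term operator that copies the core. Let $\Pi$ be the orthogonal projection onto the sum of $P_0$ and the ranges of $J_1,\dots,J_L$. Then $\mathcal U-\mathcal R$ vanishes on $\ker\Pi$. On level $\ell$ it is a bounded sum of maps

$$J_\ell(Z)\mapsto J_{\ell'}(EZE'),\qquad|\ell'-\ell|\le1,\quad\|E\|,\|E'\|\le1.$$

Each such map takes at most two plain terms of bounded norm, reading only the rows and columns of level $\ell$. This follows from $I_{2j}=V_1I_jV_1^{\mathrm T}+V_2I_jV_2^{\mathrm T}$ and $I_j=V_1^{\mathrm T}I_{2j}V_1$, where $[V_1,V_2]=I_{2j}$.

For $X$ in the range of $\Pi$, the core is block diagonal. So if we take one term from each level $\ell\ge2$, these terms merge:

$$\sum_\ell A^{(\ell)}XB^{(\ell)}=\Big(\sum_\ell A^{(\ell)}\Big)X\Big(\sum_\ell B^{(\ell)}\Big).$$

The merged coefficients are block tridiagonal and have bounded norm. Keeping the terms of levels $0$ and $1$ separate, we obtain

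$$\mathcal U=\mathcal R+\mathcal M\Pi,\tag{16}$$

where $\mathcal M$ has bounded norm and boundedly many plain terms.

*Step 3: approximating $\Pi$.* Take matrices $U_{i,\ell}$ of order $2^\ell$ satisfying (14). Pad $W_i=\bigoplus_{\ell\ge1} I_{4g_\ell}\otimes U_{i,\ell}$ and $W_i'=\bigoplus_{\ell\ge1} I_{4h_\ell}\otimes U_{i,\ell}$ with zeros, and set

$$\mathcal T(X)=\frac1\Delta\sum_iW_iX(W_i')^*.$$

On each $2^\ell\times2^{\ell'}$ subblock, $\mathcal T$ acts as $T_{\ell\ell'}(Y)=\Delta^{-1}\sum_iU_{i,\ell}YU_{i,\ell'}^*$. The map $T_{\ell\ell}$ fixes $I$ and contracts the traceless matrices by at least one half.

Let $\ell>\ell'$ and $\|Y\|=\|Z\|=1$. Put $\hat Y=(YY^*)^{1/2}$, and factor $Y=Y_1Y_2$ with $Y_1Y_1^*=\hat Y$ and $Y_2^*Y_2=(Y^*Y)^{1/2}$. Do the same for $Z$. For unitary $U,V$,

$$\operatorname{tr}(Z^*UYV^*)=\operatorname{tr}\big[(Z_1^*UY_1)(Y_2V^*Z_2^*)\big],$$

and the second factor has Frobenius norm at most $1$. The Cauchy–Schwarz inequality gives

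$$|\langle Z,T_{\ell\ell'}Y\rangle|^2\le\langle\hat Z,T_{\ell\ell}\hat Y\rangle.$$

The unit matrices $\hat Y,\hat Z$ have rank at most $2^{\ell-1}$. So their components $\alpha,\beta$ along the normalized identity are at most $1/\sqrt2$, and the right side is at most

$$\alpha\beta+\tfrac12\sqrt{(1-\alpha^2)(1-\beta^2)}\le\tfrac12(1+\alpha\beta)\le\tfrac34.$$

The case $\ell<\ell'$ is symmetric. Hence, if $\Pi_0$ is the one-term projection onto $P_0$,

$$\|\Pi_0+\mathcal T^j-\Pi\|\le(\sqrt3/2)^j.$$

Taking the real part of $\mathcal T^j(X)$ preserves this bound and gives $2\Delta^j$ real terms. Substitution in (16), with $j$ depending only on $\varepsilon$, finishes the proof. □

**Theorem 3:** Let $0<\varepsilon<1$. If a format admits an injective operator of type $(p,q)$, then it admits a real operator of type $(p+K,q+K)$ whose singular values all lie in $[1-\varepsilon,1+\varepsilon]$. Here $K=K(\varepsilon)$ is independent of the format and the type.

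*Proof* Injectivity gives $mn\le rs$. Suppose first that $m\le pr$ and $n\le ps$. If $m\le r$ and $n\le s$, one term suffices. Otherwise assume $m>r$ by symmetry, and write $m=jr+m_1$ with $r<m_1\le2r$ and $0\le j<p$. Copy $j$ blocks of size $r\times n$ side by side, and apply Lemma 4 to the remaining format $(m_1,n,r,s-jn)$. The case $n\le qr$, $m\le qs$ is the same with transposed terms.

If neither case applies, we may assume $m>pr$ by symmetry, and we have $n>qr$ or $m>qs$. If $n>qr$, take a common null vector $\xi\neq0$ of the $A_i$ and a common null vector $\eta\neq0$ of the $C_i$. Then $\mathcal L(\xi\eta^{\mathrm T})=0$, which is excluded. So $m>qs$, and $mn\le rs$ gives $s>pn$ and $r>qn$.

For the triple $(0,1,p)$ we now have $y,u,v>0$. Lemma 2 forces $z\le0$, that is,

$$m\le pr+q(s-pn).$$

Cut $X$ into $p$ blocks of at most $r$ rows and $q$ blocks of at most $s-pn$ rows. Place the first kind side by side, and stack the transposes of the second kind in the remaining columns. This is an isometry of type $(p,q)$. □

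For a consistent equation with this operator, (2) with $\mu=1$ gives $\|X(k)-X\|\le(3\varepsilon)^k\|X(0)-X\|$, whatever the sizes.

## V. Finite termination

We now ask when the solution of (1) can be a short expression of the same kind in $F$. In this section $mn=rs$, and "bounded" means bounded in terms of $T$.

**Lemma 5:** Suppose $\mathcal L$ and $\mathcal L^{-1}$ have at most $T$ terms each. Then we can write $\mathcal L=\mathcal L_1+\mathcal L_2$ and $\mathcal L^{-1}=\mathcal K_1+\mathcal K_2$ so that

$$(\mathcal L_1-\mathcal L_2)^{-1}=\mathcal K_1-\mathcal K_2.$$

Here $\mathcal L_1,\mathcal K_1$ are bounded sums of plain terms, and $\mathcal L_2,\mathcal K_2$ are bounded sums of transposed terms.

*Proof* Call an operator *small* if its range and the range of its adjoint each lie in a tensor product of subspaces of bounded dimension. Equivalently, it is a bounded sum of maps $X\mapsto(\xi^{\mathrm T}X\eta)\,\xi'\eta'^{\mathrm T}$. Each such map is both a plain term and a transposed term. Composing with an operator having boundedly many terms preserves smallness.

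Conversely, an operator with two bounded representations $\Phi(X)=\sum A_iXB_i=\sum C_jX^{\mathrm T}D_j$ is small (compare the rank inequalities in [14]). To see this, take the plain representation minimal, so that both of its coefficient families are linearly independent. Choose vectors $\eta_l,w_l$ making the square matrix $[\eta_l^{\mathrm T}B_iw_l]$ invertible. For every $\xi$,

$$\sum_i(\eta_l^{\mathrm T}B_iw_l)A_i\xi=\Phi(\xi\eta_l^{\mathrm T})w_l\in\operatorname{span}_j\{C_j\eta_l\}.$$

So the ranges of the $A_i$ lie in one space of bounded dimension. The same argument applies to the $B_i^{\mathrm T}$ and to $\Phi^*$.

Start from the given representations, and put $\mathcal L_-=\mathcal L_1-\mathcal L_2$ and $\mathcal K_-=\mathcal K_1-\mathcal K_2$. The operator

$$\Phi=\mathcal K_1\mathcal L_1+\mathcal K_2\mathcal L_2-I=-(\mathcal K_1\mathcal L_2+\mathcal K_2\mathcal L_1)$$

has both kinds of representation. Hence $\mathcal K_-\mathcal L_--I=2\Phi$ is small, and likewise $\mathcal L_-\mathcal K_--I$ is small.

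The kernels of $\mathcal L_-$ and $\mathcal L_-^*$ therefore lie in ranges of small operators. They have equal dimension, so adding a small operator that maps one onto the other makes $\mathcal L_-$ invertible. Treat $\mathcal K_-$ likewise. Their product is now an invertible operator $I+\Theta$ with $\Theta$ small, and $(I+\Theta)^{-1}-I$ is small too. Replacing $\mathcal K_-$ by $(I+\Theta)^{-1}\mathcal K_-$ makes them mutually inverse.

Finally, a small change $\Psi$ of $\mathcal L_-$ is realized by adding $\Psi/2$ to $\mathcal L_1$ and subtracting it from $\mathcal L_2$. This leaves $\mathcal L$ unchanged. The same applies to $\mathcal K_-$. □

Dehn's argument [10] applies an additive function to the side lengths of the pieces. Here there are no pieces, so we take the additive function to be a derivation and turn it into a trace. This uses the rigidity of idempotents under nilpotent extensions, an idea familiar from the Gauss–Manin connection in cyclic homology [15].

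**Theorem 4:** For every $T$ there is a finite set $\Lambda_T\subset\mathbb Q$ with the following property. If $\mathcal L:\mathbb R^{m\times n}\to\mathbb R^{r\times s}$ is invertible and both $\mathcal L$ and $\mathcal L^{-1}$ have at most $T$ terms, plain or transposed, then $m/r\in\Lambda_T$ or $m/s\in\Lambda_T$.

*Proof* For an algebra $\mathcal A$ over a field, let $\mathcal W(\mathcal A)$ be the algebra of expressions $\Phi+\Psi\sigma$ with $\Phi,\Psi\in\mathcal A\otimes\mathcal A$, where $\sigma^2=1$ and $\sigma(x\otimes x')=(x'\otimes x)\sigma$.

First let $\mathcal A$ be the matrix algebra of $\mathbb R^m\oplus\mathbb R^n\oplus\mathbb R^r\oplus\mathbb R^s$, with coordinate projections $\pi_M,\pi_N,\pi_R,\pi_S$. Represent the terms $AXB$ and $CX^{\mathrm T}D$ by $A\otimes B^{\mathrm T}$ and $(C\otimes D^{\mathrm T})\sigma$. By Lemma 5, the plain parts of $\mathcal L^{-1}\mathcal L$ and $\mathcal L\mathcal L^{-1}$ are identities and their transposed parts vanish. So $\mathcal L$ and $\mathcal L^{-1}$ give elements $G=QGP$ and $H=PHQ$ of $\mathcal W(\mathcal A)$, with boundedly many terms, such that

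$$HG=P:=\pi_M\otimes\pi_N,\qquad GH=Q:=\pi_R\otimes\pi_S.\tag{17}$$

Suppose the theorem fails. Then there is a sequence of such operators in which neither $m/r$ nor $m/s$ ever repeats a value. Fix a nonprincipal ultrafilter. Let $\mathbb K$ be the ultrapower of $\mathbb R$, and now let $\mathcal A$ be the ultraproduct of the matrix algebras. It is a $\mathbb K$-algebra with a trace $\tau:\mathcal A\to\mathbb K$.

The relations (17) hold in $\mathcal W(\mathcal A)$, with tensor products over $\mathbb K$. Indeed, $\sum x_i\otimes x_i'=0$ holds if and only if there are scalars $\gamma_{ij}$ with $x_i=\sum_j\gamma_{ij}x_j$ and $\sum_i\gamma_{ij}x_i'=0$. For sums of bounded length, this condition passes to ultraproducts.

The sequences of sizes define elements $m,n,r,s\in\mathbb K$. Both $m/r$ and $m/s$ are transcendental over $\mathbb Q$, since a nonzero polynomial has finitely many roots. Each therefore has a nonzero derivative under some derivation of $\mathbb K$. Taking one of these two derivations or their sum, we get a derivation $\partial$ with

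$$\partial(m/r)\ne0,\qquad\partial(m/s)\ne0.\tag{18}$$

Let $\tilde{\mathcal A}$ be the ring $\mathcal A[\delta]/(\delta^2)$. Make it a $\mathbb K$-algebra by letting $\lambda\in\mathbb K$ act as $\lambda-\delta\,\partial\lambda$. By the Leibniz rule,

$$\tilde\tau(x+\delta x'):=\partial\tau(x)+\tau(x')$$

is $\mathbb K$-linear for this structure, and it is a trace. Consequently $\theta(\Phi+\Psi\sigma):=(\tilde\tau\otimes\tilde\tau)(\Phi)$ is a trace on $\mathcal W(\tilde{\mathcal A})$.

Setting $\delta=0$ maps $\mathcal W(\tilde{\mathcal A})$ onto $\mathcal W(\mathcal A)$, and the cube of the kernel is zero. Define $P,Q$ in $\mathcal W(\tilde{\mathcal A})$ by the same formulas, and lift $G,H$ to $\tilde G=Q\tilde GP$ and $\tilde H=P\tilde HQ$. Then

$$(P-\tilde H\tilde G)^3=0=(Q-\tilde G\tilde H)^3.$$

Expand both sides and apply $\theta$. The positive powers of $\tilde H\tilde G$ and $\tilde G\tilde H$ have equal traces, so $\theta(P)=\theta(Q)$. That is,

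$$\partial m\,\partial n=\partial r\,\partial s.$$

Since $mn=rs$, the pairs $(\partial m/m,\partial n/n)$ and $(\partial r/r,\partial s/s)$ have the same sum and the same product. Thus $\partial m/m$ equals $\partial r/r$ or $\partial s/s$, contradicting (18). □

The restriction is also sufficient. If $m/r=\alpha/\beta$ in lowest terms, the format is $(\alpha g,\beta h,\beta g,\alpha h)$ for some integers $g,h$. Rearranging the $g\times h$ blocks gives an orthogonal operator which, like its inverse, has $\alpha\beta$ terms. The case of $m/s$ is symmetric.

Theorem 4 applies to finite iterative methods. Suppose $\mathcal L$ is invertible and that (2) with variable step sizes, or conjugate gradients on the normal equations, reaches the solution from $X(0)=0$ within $k$ steps for every $F$. Taking a solution with a component in every eigenspace of $\mathcal L^*\mathcal L$ shows that there are at most $k$ distinct eigenvalues. Hence $\mathcal L^{-1}=\varphi(\mathcal L^*\mathcal L)\mathcal L^*$ for a polynomial $\varphi$ of degree less than $k$. So $m/r$ or $m/s$ lies in a finite set depending only on $p+q$ and $k$.

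## VI. Examples

**Example 1** Take the format $(15,5,25,3)$. For type $(3,0)$, the ratio $s/n=3/5$ lies in $[1/\lambda_3,\lambda_3]$, so the generic rank is $75$. For type $(2,1)$, the triple $(3,2,1)$ gives $y=z=u=v=1$, and the other arrangements give no obstruction. The generic rank is $74$, so no equation of this format and type has a unique solution.

**Example 2** Let $X$ be square, $m=n$, and let $p,q\ge1$. From (5), $m=cz+ev+qc^2s$. An obstruction with $e\ge1$ would give $n<cs<m$, so only the triple $(p,1,0)$ matters in each arrangement. Its condition $v>0$ can be dropped, since $v\le0$ implies $yz\le mn-rs$. With $w=\min(r,s)$ and $x_+=\max(x,0)$, the generic rank is

$$\min\big\{rs,\ \ n^2-(n-pw)_+(n-qw)_+\big\}.$$

Thus a unique solution is possible exactly when $n^2\le rs$ and $n\le\max(p,q)\min(r,s)$.

**Example 3** Let $m=n=j(j+1)$, $r=j^2$ and $s=(j+1)^2$. By Example 2, type $(1,1)$ has generic nullity $j^2$, while type $(2,1)$ is generically invertible. By Theorem 3, a number of terms independent of $j$ allows coefficients for which (2) reduces the error tenfold at every step. However, $m/r=(j+1)/j$ and $m/s=j/(j+1)$ never repeat. By Theorem 4, for invertible operators with any fixed number of terms, the number of distinct singular values must tend to infinity with $j$. In particular, Theorem 3 is false for $\varepsilon=0$.

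## VII. Conclusions

For unconstrained coefficients, we have determined the generic rank of (1), and with it all formats and types for which a unique solution is possible. After a bounded number of terms is added, the same formats admit equations on which the gradient iteration converges at a rate independent of the sizes. For invertible operators with boundedly many terms, termination in boundedly many steps for every right-hand side is possible only when $m/r$ or $m/s$ lies in a finite set. Our proofs give neither the best constant $K(\varepsilon)$ nor an explicit bound for $\Lambda_T$. For structured coefficients, such as identities or repeated matrices, Theorem 2 gives only an upper bound on the rank.
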